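\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,scale={0.72,0.75}]{geometry}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Qp}{\mathbb Q_+}
\newcommand{\p}{\mathrm P}
\newcommand{\q}{\mathrm Q}
\newcommand{\e}{\mathrm E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
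\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title[Filtering and control with quantized observation]{Stochastic filtering and optimal control of elliptic diffusions with noise-free quantized observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a non-explosive elliptic diffusion $X$ on $\R^d$ with smooth coefficients. One observes, in continuous time and without noise, only the cell of a piecewise smooth partition that contains $X$. The observation switches infinitely often whenever an interface is reached, and for $d\ge2$ the point of contact is not observed. For initial laws that do not charge the interfaces, we prove that on bounded time intervals the law of the observation is dominated by a law built from signs of one-dimensional Brownian motions. We deduce that all martingales of the observed filtration are purely discontinuous, and that the filter solves an explicit equation whose jumps are governed by the probability flux through the interfaces. The linear form of this equation has a unique nonnegative adapted solution carried by the observed cell. For two cells with a compact smooth interface, the filter reduces to an equation on the interface driven by a Poisson measure. We also obtain a separation theorem for bounded control of the drift. Some regularity of the partition is necessary: the indicator of a Baire-generic measurable set generates the whole filtration of $X$.
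\end{abstract}

\maketitle

\noindent\textbf{Keywords:} stochastic filtering, noise-free observation, quantized observation, Az\'ema martingale, martingale representation, partial observation control problem.

\noindent\textbf{AMS 2020:} 93E11, 60G35, 60G44, 60J60, 93E20

\section{Introduction}

This paper studies the filtering and the control of a diffusion observed through a quantizer. The model consists of three processes. The \emph{unobserved process} $X$ is an elliptic diffusion on $\R^d$ with generator $L$ and initial law $\mu$. The \emph{observed process} is $Y_t=h(X_t)$, where $h$ takes finitely or countably many values. At each time one therefore learns which cell of a fixed partition contains $X_t$, as with a threshold detector or a vector quantizer. The \emph{control process} $u$ is predictable for the filtration $(\cY_t)$ of $Y$, acts on the drift of $X$, and is chosen to minimize
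\[
J(\mu,u)=\int_0^\infty e^{-\beta t}\,\e^u f(X_t,u_t)\,\dd t .
\]

The first task is to find an equation for the \emph{filtering process} $\pi_t$, the conditional law of $X_t$ given $\cY_t$. For pure jump signals with bounded rates this was done by Confortola and Fuhrman \cite{CF} on a finite state space and by Calvia \cite{C20} on a Polish one; the control problem is treated in \cite{C18,C20}. In those works the filter follows a deterministic flow between consecutive jumps of $Y$, and Bayes' rule updates it at each jump.

For a diffusion there are no consecutive jumps. Whenever $X$ reaches an interface it crosses it infinitely often, and the contact times form a Cantor set. If $d\ge2$, the position along the interface is hidden and keeps moving, and each of the infinitely many short visits to a cell may carry information about it. A priori this information could add up to a Gaussian innovation. It could also reveal part of the state instantly, as the quadratic variation of $Y$ does when $h$ is smooth.

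We prove that neither happens. Suppose that $X$ has smooth coefficients and does not explode, that the interfaces are smooth outside a set of codimension two, and that $\mu$ does not charge them (Assumptions \ref{a:X} and \ref{a:h}). Then every martingale of the observed filtration is a compensated sum of jumps (Theorem \ref{t:rep}), and
\begin{equation}\label{e:intro}
\dd\pi_t(\varphi)=\pi_t(L\varphi)\,\dd t+\sum_z\bigl\{H_z[\pi_{t-}](\varphi)-\pi_{t-}(\varphi)\bigr\}\bigl(m(\dd t,z)-r_z(\pi_{t-})\,\dd t\bigr)
\end{equation}
(Theorem \ref{t:KS}). Here $m(\cdot,z)$ counts the visits that end on the interface with the cell $z$. The rate $r_z(\nu)$ is the total flux of the measure $\nu$ through that interface, and $H_z[\nu]$ is the normalized flux. Thus the equation of \cite{C20} keeps its form, with the flux in place of the jump kernel, although the jump rate is no longer locally integrable in time. The linear form of \eqref{e:intro} characterizes the filter (Theorem \ref{t:Z}).

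The key step is a domination result. On bounded time intervals, the law of $Y$ is absolutely continuous with respect to a law that depends only on the set of labels and on the law of $Y_0$ (Proposition \ref{p:dom}). For two cells separated by a compact smooth hypersurface, the two laws are equivalent. In that case we also describe the filter along the Cantor set of contact times. In the local time scale it solves a linear equation on the interface, whose drift is a Dirichlet-to-Neumann operator (Theorem \ref{t:exc}).

For the control problem we obtain a separation theorem (Theorem \ref{t:sep}). Finally, we show that regularity of the partition cannot simply be dropped. For any right-continuous process in a Polish space with $\p(X_s=X_t)=0$ for almost all $(s,t)$, a generic two-valued sensor reveals the entire state with no delay (Theorem \ref{t:gen}).

The closest earlier results are one-dimensional. Projecting a Brownian motion on the filtration of its sign gives Az\'ema's martingale \cite{A,AY}, whose representation property is due to \'Emery \cite{E}; we rely on his theorem. Sezer \cite{S} and Jarrow, Protter and Sezer \cite{JPS} studied the filtration generated by finitely many levels of a one-dimensional diffusion. In dimension one a contact reveals the state, so the observation regenerates. This fails in higher dimension.

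For multidimensional signals, Krylov and Wang \cite{KW} treat filtering up to the first exit from a domain. Joannides and LeGland \cite{JL} and Crisan, Kouritzin and Xiong \cite{CKX} treat noise-free observation of a smooth function of the signal, under regularity conditions on that function. Observation through a partition in discrete time is studied in \cite{DGM}. To our knowledge, no filtering equation valid past the first contact was available for a general multidimensional diffusion.

The paper is organized as follows. Section \ref{s:filt} contains the representation theorem and the filtering equations. Section \ref{s:exc} describes the filter through the excursions of the signal. Section \ref{s:control} is devoted to the control problem and to irregular sensors. A classical formula for exit distributions is adapted to our setting in the Appendix.

\subsection{Notation}
\emph{Smooth} means $C^\infty$. We write $\nu(\varphi)$ for $\int\varphi\,\dd\nu$ and $\nu S$ for the image of a measure $\nu$ under a kernel $S$. The set of nonnegative rationals is $\Qp$, and $q$ always denotes one of its elements. The continuous part of the quadratic variation of a semimartingale $M$ is $[M]^c$. Without a subscript, $\pi$ is the usual constant when it occurs in a numerical factor.

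\section{The filtering problem}\label{s:filt}

\subsection{Formulation}
On a space $(\Omega,\cF,(\cF_t),\p)$ satisfying the usual conditions, let
\[
\dd X_t=b(X_t)\,\dd t+a(X_t)^{1/2}\,\dd W_t,\qquad X_0\sim\mu,
\]
where $W$ is a $d$-dimensional Brownian motion. The generator is $L=\frac12\sum a^{ij}\partial_{ij}+b\cdot\nabla$ and the semigroup is $(P_t)$.

\begin{assumption}\label{a:X}
The coefficients $a$ and $b$ are smooth, each $a(x)$ is symmetric and positive definite, and the diffusion does not explode from any starting point.
\end{assumption}

We give $\R^d$ the Riemannian metric $a^{-1}$. Distances to hypersurfaces, unit normals, densities and surface measure refer to this metric. Thus $L$ is one half of the Laplace--Beltrami operator plus a smooth vector field.

Let $O$ be a finite or countable set and let $h\colon\R^d\to O$ be Borel. The \emph{cell} $D_y$ is the interior of $h^{-1}(y)$, and $\Gamma=\R^d\setminus\bigcup_yD_y$.

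\begin{assumption}\label{a:h}
There is a closed set $\Gamma_0\subset\Gamma$, contained in a countable union of smooth submanifolds of codimension at least two, with the following property. Near each point of $\Gamma\setminus\Gamma_0$, the set $\Gamma$ is a smooth hypersurface whose two sides lie in two different cells. Moreover $\mu(\Gamma)=0$.
\end{assumption}

Both assumptions are in force until Subsection \ref{s:gen}. We write $\Gamma_{yz}$ for the part of $\Gamma\setminus\Gamma_0$ that separates $D_y$ from $D_z$.

\begin{rem}
Cells may be unbounded or disconnected, and may have corners. The geometric condition holds for smooth domains and for locally finite polyhedral partitions. By stratification, it also holds for every finite semialgebraic partition after a modification on a Lebesgue null set.
\end{rem}

The set $\Gamma$ is Lebesgue null, so $X_t\notin\Gamma$ a.s.\ for each $t\ge0$. Also, $X$ never hits $\Gamma_0$. Indeed, near a submanifold of codimension $k\ge2$, the distance from $X$ to it is a Bessel process of dimension $k$ up to a bounded drift, which Girsanov's theorem removes.

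We regard $Y=h(X)$ as a random element of $O^{\Qp}$, and we also write $\p$ for its law. Set $\cY_t^\circ=\sigma(Y_q:q\le t)$ and $\cY_t=\cY^\circ_{t+}$. Since $Y$ is a.s.\ constant near each fixed time, restricting to rational times loses nothing. As in \cite{JS}, we do not complete this filtration, because two probabilities will be used on it.

The \emph{contact set} $\cC$ consists of the times that have no neighbourhood on which $(Y_q)$ is constant. With $\sup\emptyset=0$, put
\[
g_t=\sup(\cC\cap[0,t)),\qquad A_t=t-g_t,\qquad d_q=\inf(\cC\cap[q,\infty)).
\]
The \emph{age} $A$ is left-continuous, hence predictable. Each $d_q$ is a stopping time, and $\{A>0\}=\bigcup_q\,(q,d_q]$.

Near a point of $\Gamma\setminus\Gamma_0$, the signed distance $\rho$ to $\Gamma$ is smooth and satisfies $a\nabla\rho\cdot\nabla\rho=1$. Cover $\Gamma\setminus\Gamma_0$ by open balls $U_i$, $i\ge1$, so small that such a function $\rho_i$ is defined near $\overline U_i$, positive in one cell and negative in another.

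\begin{lemma}\label{l:loc}
Fix $q$, $\delta>0$ and $i\ge1$. On $\{X_q\in\overline U_i\}$ there is a process $(R_s)_{s\le\delta}$ that equals $\rho_i(X_{q+s})$ until $X$ leaves $\overline U_i$, and whose conditional law given $\cF_q$ is equivalent to that of a Brownian motion started from $\rho_i(X_q)$.
\end{lemma}

\begin{proof}
Until the exit time, $\rho_i(X)$ has bounded drift $L\rho_i(X)$ and quadratic variation $\dd t$. After that time, continue it with the increments of $W^1$. By L\'evy's theorem we obtain a Brownian motion plus a bounded adapted drift, and Girsanov's theorem applies.
\end{proof}

Divide $[0,t]$, with $t$ rational, into $n$ equal intervals. For $\mathbf i\in\{0,1,2,\dots\}^n$, let $G(n,\mathbf i)$ be the event that, for every $k$, during the $k$-th closed interval $X$ stays in $\overline U_{i_k}$ if $i_k\ge1$, and avoids $\Gamma$ if $i_k=0$. The compact set $X([0,t])$ is a.s.\ covered by the open sets $U_i$ and $\R^d\setminus\Gamma$. By uniform continuity of paths,
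\begin{equation}\label{e:cover}
\p\Bigl(\bigcup_{n,\mathbf i}G(n,\mathbf i)\Bigr)=1 .
\end{equation}

Almost sure local properties of Brownian zeros therefore transfer to $X$. In particular, a.s.\ $\cC=\{t:X_t\in\Gamma\}$. Moreover, if $t\in\cC$ and $A_t>0$, then just after $t$ the process $Y$ takes exactly two values. One is $y=Y_{t-}$, and the other is the label $z$ for which $X_t\in\Gamma_{yz}$. We call $z$ the \emph{mark} of $t$, and we let $m$ be the random measure on $(0,\infty)\times O$ with a unit atom at each such pair $(t,z)$. It has at most one atom in each interval $(q,d_q]$, but it is not locally finite.

The filtering process $(\pi_t)$ is taken in its weakly c\`adl\`ag version, for which $\pi_\tau(\varphi)=\e[\varphi(X_\tau)\mid\cY_\tau]$ at finite stopping times \cite[Ch.~2]{BC}.

\subsection{The flux and the compensator}
Let $T$ be the hitting time of $\Gamma$, and let $S_t\varphi(x)=\e_x[\varphi(X_t);t<T]$ be the killed semigroup. We write $\partial_y$ for the derivative along the unit normal pointing into $D_y$.

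\begin{definition}
Let $\nu$ be a finite nonnegative measure on a cell $D_y$, whose density $p$ is smooth up to $\partial D_y\setminus\Gamma_0$ and vanishes there. Its \emph{flux} $\Lambda(\nu)$ is the measure on $\partial D_y\setminus\Gamma_0$ with surface density $\frac12\partial_yp$. We set
\[
\Lambda_z(\nu)=\ind_{\Gamma_{yz}}\Lambda(\nu),\qquad r_z(\nu)=\Lambda(\nu)(\Gamma_{yz}),\qquad H_z[\nu]=\frac{\Lambda_z(\nu)}{r_z(\nu)},
\]
where $H_z[\nu]=\nu$ if $r_z(\nu)\in\{0,\infty\}$. For all other measures we set $\Lambda(\nu)=0$.
\end{definition}

For $\nu$ as above, $\Lambda(\nu)$ is the vague limit on $\R^d\setminus\Gamma_0$ of $\varepsilon^{-2}\ind_{\{\operatorname{dist}(\cdot,\Gamma)<\varepsilon\}}\nu$ as $\varepsilon\to0$. This gives the predictability of the fluxes used below. The next lemma is proved in the Appendix.

\begin{lemma}\label{l:flux}
Let $\nu$ be a probability on a cell $D_y$. For $t>0$, the measure $\nu S_t$ has a density that is smooth up to $\partial D_y\setminus\Gamma_0$ and vanishes there. Moreover
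\[
\p_\nu(T\in\dd t,\ X_T\in\dd x)=\Lambda(\nu S_t)(\dd x)\,\dd t,\qquad 0<t<\infty .
\]
\end{lemma}

\begin{lemma}\label{l:comp}
Almost surely, for every $q$,
\begin{equation}\label{e:flow}
\pi_t=\frac{\pi_qS_{t-q}}{\pi_q(S_{t-q}1)},\qquad q\le t<d_q,
\end{equation}
and the same formula gives $\pi_{t-}$ on $(q,d_q]$. For predictable $F\ge0$ and Borel $\varphi\ge0$,
\begin{equation}\label{e:comp}
\e\int F(t,z)\varphi(X_t)\,m(\dd t,\dd z)=\e\int_0^\infty\sum_zF(t,z)\Lambda_z(\pi_{t-})(\varphi)\,\dd t .
\end{equation}
In particular, the compensator of $m(\dd t,z)$ is $r_z(\pi_{t-})\,\dd t$.
\end{lemma}

\begin{proof}
Given $\cY_q$, the future of $X$ has law $\p_{\pi_q}$. On $\{q\le t<d_q\}$ the $\sigma$-algebras $\cY_t$ and $\cY_q$ have the same trace. This gives \eqref{e:flow} for fixed $t$, and then for all $t$ by right-continuity. The right side is weakly continuous in $t$, since the law of $T$ has no finite atom.

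Suppose that $F$ vanishes outside $(q,d_q]$. On that interval it agrees with a function $\tilde F(t,z)$ that is measurable with respect to $\cY_q$ and the Borel sets. By Lemma \ref{l:flux}, the left side of \eqref{e:comp} equals
\[
\e\int_q^\infty\sum_z\tilde F(t,z)\Lambda_z(\pi_qS_{t-q})(\varphi)\,\dd t .
\]
Since $\p(d_q\ge t\mid\cY_q)=\pi_q(S_{t-q}1)$, this is also the right side. A general $F\ind_{\{A>0\}}$ is a countable sum of such functions. Finally, $\{A=0\}$ carries neither $m$ nor Lebesgue measure.
\end{proof}

\subsection{The observed filtration}
Lemma \ref{l:comp} describes each visit to a cell, but it says nothing about the accumulation of short visits. To control that, we introduce a reference law. Fix weights $w_z>0$ with $\sum_{z\in O}w_z\le1$.

\begin{definition}[The law $\q$]
Take, independently, a variable $Y_0$ with law $\mu\circ h^{-1}$, standard linear Brownian motions $B^n$, $n\ge1$, and a Poisson clock of rate $w_z$ for each $z\in O$. We build $Y$ in stages $[T_n,T_{n+1})$, with $T_0=0$.
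\begin{itemize}
\item During stage $0$, the only \emph{active} label is $Y_0$, and $Y$ is constant.
\item A stage ends when the clock of an inactive label $z$ rings. If this happens at time $T_n$, the active labels of stage $n$ are $y=Y_{T_n-}$ and $z$.
\item During stage $n\ge1$, $Y_{T_n+s}$ equals $y$ if $B^n_s\ge0$ and $z$ otherwise.
\end{itemize}
We denote by $\q$ the law of $Y$.
\end{definition}

Clearly $T_n\to\infty$, and the $T_n$ are $(\cY_t)$-stopping times. A Brownian excursion of age $s$ survives to age $s'$ with probability $\sqrt{s/s'}$. Hence the $\q$-compensator of $m(\dd t,z)$ is $r^0_z(t)\,\dd t$, where on $\{A>0\}$
\begin{equation}\label{e:r0}
r_z^0(t)=\begin{cases}
0,& z=Y_{t-},\\
1/(2A_t),& z\ne Y_{t-}\text{ is active just before }t,\\
w_z,&\text{otherwise.}
\end{cases}
\end{equation}

Say that a semimartingale $M$ has \emph{property} (R) if $[M]^c=0$ and there is a predictable function $K$ such that $\Delta M_t=K(t,z)$ at the atoms $(t,z)$ of $m$, while $\Delta M_t=0$ at all other times. Under both $\p$ and $\q$, the compensator $\hat m$ of $m$ is absolutely continuous in time. So for a local martingale, (R) means exactly that $M=M_0+\int K\,\dd(m-\hat m)$; see \cite[II.1.27]{JS}.

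Property (R) passes to limits in the martingale space $H^1$, since along a subsequence the jumps converge uniformly and $[M-M^n]^c\to0$. Bounded martingales are dense in $H^1$, and local martingales starting from zero are locally in $H^1$. Consequently, all local martingales have (R) as soon as the martingales closed by a total subset of $L^2$ have it.

We use the following result of \'Emery \cite{E}; see also \cite{AY}. Let $(\cS_s)$ be the augmented filtration of the sign of a Brownian motion $B$ started from zero, and let $g^B_s$ be the last zero of $B$ in $[0,s]$. Then $\sgn(B_s)\sqrt{s-g^B_s}$ is a purely discontinuous $(\cS_s)$-martingale, and every square integrable $(\cS_s)$-martingale is a constant plus a stochastic integral with respect to it. In particular, such a martingale is purely discontinuous and jumps only at the ends of excursions, by predictable amounts.

\begin{proposition}\label{p:Q}
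Every $\q$-local martingale has property {\rm(R)}. For every $t\ge0$, $\cY_t=\cY_t^\circ$ up to $\q$-null sets.
\end{proposition}

\begin{proof}
Let $\zeta_n$ record the active labels of stage $n$, its duration, the path of $Y$ during it, and the mark that ends it. If the stage never begins, $\zeta_n$ takes a cemetery value. The products $\xi=\prod_{k\le N}F_k(\zeta_k)$, with bounded $F_k$, are total in $L^2(\q)$. Since $(\zeta_n)$ is a Markov chain, for $n\le N$ there are bounded functions $G_n$ with
\[
\e_\q[\xi\mid\zeta_0,\dots,\zeta_n]=G_n(\zeta_n)\prod_{k<n}F_k(\zeta_k).
\]

Condition on the earlier stages (on $Y_0$ if $n=0$), and let $c$ be the total weight of the inactive labels in stage $n$. Let $(\cS_s)$ be the sign filtration of $B^n$, or the trivial filtration if $n=0$.

Suppose that $c>0$. If the stage lasts for time $v$ and ends with mark $z$, then $G_n(\zeta_n)=f_v(z)$, where $f(z)$ is bounded and $(\cS_s)$-predictable. Put $\bar f=\sum w_zf(z)$, the sum being over inactive labels. On $\{T_n\le t<T_{n+1}\}$, with $s=t-T_n$,
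\begin{gather*}
\e_\q[G_n(\zeta_n)\mid\cY_t^\circ]=e^{cs}\Bigl(N_s-\int_0^se^{-cv}\bar f_v\,\dd v\Bigr),\\
N_s=\e\Bigl[\int_0^\infty e^{-cv}\bar f_v\,\dd v\Bigm|\cS_s\Bigr].
\end{gather*}
If $c=0$, the stage never ends, and the conditional expectation is itself a bounded $(\cS_s)$-martingale.

These formulas give a c\`adl\`ag version $M$ of $\e_\q[\xi\mid\cY_t^\circ]$. By \'Emery's theorem, $M$ has property (R) within each stage. At $T_{n+1}$ it jumps to $f_s(z)\prod_{k<n}F_k(\zeta_k)$, which is a predictable function of the mark. It is constant after $T_{N+1}$. So $M$ has (R). Right-continuity also gives $\e_\q[\xi\mid\cY_t]=M_t$, and both assertions follow by totality.
\end{proof}

\begin{proposition}[Domination]\label{p:dom}
For every $t$, $\p\ll\q$ on $\cY_t$.
\end{proposition}

\begin{proof}
It suffices to consider $\cY_t^\circ$ for rational $t>0$. By \eqref{e:cover}, we may restrict $\p$ to one event $G(n,\mathbf i)$. Put $\delta=t/n$, and cut the path of $Y$ into $n$ pieces of length $\delta$.

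Let $\eta_{y,z,s}$ be the law of a path of length $\delta$ that equals $y$ until time $s$, and afterwards equals $y$ or $z$ according to the sign of a Brownian motion started from zero at time $s$. Let $\eta^{\rm const}_y$ be the unit mass at the constant path $y$, and define
\[
\eta_y=\eta^{\rm const}_y+\sum_{z\ne y}w_z\int_0^\delta\eta_{y,z,s}\,\dd s .
\]
Consider the $k$-th piece, which begins at $q=(k-1)\delta$.

Under $\p$, condition on $\cF_q$ and restrict to the $k$-th event in the definition of $G(n,\mathbf i)$. The law of the piece is then absolutely continuous with respect to $\eta_{Y_q}$. Indeed, if $i_k=0$ the piece is constant. Otherwise Lemma \ref{l:loc} applies, $\rho_{i_k}(X_q)\ne0$ a.s., and the first zero of a Brownian motion started away from zero has a density.

Under $\q$, the conditional law of the piece given $\cY_q^\circ$ dominates $\eta_{Y_q}$. Indeed, the piece is constant with positive probability. By \eqref{e:r0}, for each mark $z\ne Y_q$ the next contact time has a strictly positive density. After that time, $Y$ is a fresh Brownian sign process with values $Y_q$ and $z$, until an independent clock rings. With positive probability no clock rings during the rest of the piece.

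Let $\eta$ be the measure on paths over $[0,t]$ obtained by starting with $\mu\circ h^{-1}$ and concatenating the kernels $\eta_y$ a total of $n$ times. Absolute continuity is preserved under composition of kernels. Hence the law of $Y$ on $G(n,\mathbf i)$ is absolutely continuous with respect to $\eta$, and $\eta\ll\q$.
\end{proof}

From now on $Z$ denotes the density process of $\p$ with respect to $\q$. By Proposition \ref{p:Q}, $Z_0=1$.

\begin{theorem}[Martingale representation]\label{t:rep}
For every $t\ge0$, $\cY_t=\cY^\circ_t$ up to $\p$-null sets. Every $(\cY_t)$-local martingale $M$ under $\p$ is purely discontinuous, and there is a predictable $K$ such that
\[
M_t=M_0+\int_0^t\sum_zK(s,z)\bigl(m(\dd s,z)-r_z(\pi_{s-})\,\dd s\bigr).
\]
\end{theorem}

\begin{proof}
The first assertion follows from Propositions \ref{p:Q} and \ref{p:dom}. Let $\xi$ be bounded and $\cY_{t_0}$-measurable. By Bayes' formula, for $t\le t_0$,
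\[
M_t:=\e[\xi\mid\cY_t]=N_t/Z_t,\qquad N_t=\e_\q[\xi Z_{t_0}\mid\cY_t].
\]
The processes $N$ and $Z$ have (R) under $\q$, with predictable functions $K^N$ and $K^Z$. Under $\p$ they remain semimartingales with the same quadratic variations, and $\inf_{t\le t_0}Z_t>0$ \cite[Ch.~III, \S3]{JS}. It\^o's formula gives $[M]^c=0$. Moreover $M$ jumps only at atoms of $m$, by the predictable amount
\[
\frac{N_{t-}+K^N(t,z)}{Z_{t-}+K^Z(t,z)}-\frac{N_{t-}}{Z_{t-}} .
\]
So $M$ has (R). These variables $\xi$ are dense in $L^2(\p)$, and the compensator is given by Lemma \ref{l:comp}.
\end{proof}

\subsection{The filtering equation}

\begin{theorem}[Filtering equation]\label{t:KS}
We have $\pi_0=\mu(\,\cdot\mid D_{Y_0})$. For every $\varphi\in C_c^\infty(\R^d)$, $\p$-a.s.\ for all $t$,
\begin{multline}\label{e:KS}
\pi_t(\varphi)=\pi_0(\varphi)+\int_0^t\pi_s(L\varphi)\,\dd s\\
+\int_0^t\sum_z\bigl\{H_z[\pi_{s-}](\varphi)-\pi_{s-}(\varphi)\bigr\}\bigl(m(\dd s,z)-r_z(\pi_{s-})\,\dd s\bigr).
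\end{multline}
The last term is a purely discontinuous martingale, bounded on bounded time intervals.
\end{theorem}

\begin{proof}
The formula for $\pi_0$ is the case $t=0$ of the first assertion of Theorem \ref{t:rep}. We may assume $\varphi\ge0$. By Dynkin's formula, $\pi_t(\varphi)-\int_0^t\pi_s(L\varphi)\,\dd s$ is a martingale, bounded on bounded intervals. Let $K$ represent it, so that $\pi_t(\varphi)=\pi_{t-}(\varphi)+K(t,z)$ at the atoms of $m$. Conditioning at the stopping times $d_q$ gives, for predictable $F\ge0$,
\begin{align*}
\e\int F(t,z)\varphi(X_t)\,m(\dd t,\dd z)&=\e\int F(t,z)\pi_t(\varphi)\,m(\dd t,\dd z)\\
&=\e\int_0^\infty\sum_zF(t,z)\bigl\{\pi_{t-}(\varphi)+K(t,z)\bigr\}r_z(\pi_{t-})\,\dd t .
\end{align*}
Comparison with \eqref{e:comp} shows that $\pi_{t-}(\varphi)+K(t,z)=H_z[\pi_{t-}](\varphi)$ almost everywhere for the compensator.
\end{proof}

\begin{rem}
The compensated integral cannot in general be split into two integrals. For the sign of a linear Brownian motion, after the first contact $\pi_t$ has density $|x|A_t^{-1}e^{-x^2/(2A_t)}$ on the observed half-line. The rate is then $1/(2A_t)$. If $\varphi'(0)\ne0$, the jumps have order $\sqrt{A_t}$ and are not absolutely summable.
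\end{rem}

Under $\q$ the equation becomes linear. Consider
\begin{multline}\label{e:Z}
\sigma_t(\varphi)=\pi_0(\varphi)+\int_0^t\sigma_s(L\varphi)\,\dd s\\
+\int_0^t\sum_{z\ne Y_{s-}}\Bigl\{\frac{\Lambda_z(\sigma_{s-})(\varphi)}{r_z^0(s)}-\sigma_{s-}(\varphi)\Bigr\}\bigl(m(\dd s,z)-r^0_z(s)\,\dd s\bigr).
\end{multline}

\begin{definition}\label{d:sol}
A \emph{solution} of \eqref{e:Z} is a $(\cY_t)$-adapted, $\q$-a.s.\ weakly c\`adl\`ag process of finite nonnegative measures with two properties. For each $q$, $\sigma_q$ is $\q$-a.s.\ carried by $D_{Y_q}$. For each $\varphi\in C_c^\infty(\R^d)\cup\{1\}$, the stochastic integral is defined as a $\q$-local martingale and \eqref{e:Z} holds.
\end{definition}

The uniqueness argument below follows the idea of the filtered martingale problem of Kurtz and Ocone \cite{KO}.

\begin{theorem}\label{t:Z}
The process $\sigma_t=Z_t\pi_t$ is the unique solution of \eqref{e:Z}, up to $\q$-indistinguishability. Thus $\sigma_t(1)$ is the likelihood of the observation, and $\pi_t=\sigma_t/\sigma_t(1)$ $\p$-a.s.
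\end{theorem}

\begin{proof}
\textbf{Existence.} On $\{Z_t>0\}$, the two probabilities are equivalent on $\cY_t$. So $\sigma$ is $\q$-a.s.\ c\`adl\`ag until $Z$ vanishes, and it is zero from then on. It has a left limit at that time too: either $Z$ tends to zero, or $Z$ jumps at some $d_q$ and \eqref{e:flow} applies. For a stopping time $\tau$ and a bounded $\cY_\tau$-measurable $\xi$,
\begin{equation}\label{e:bayes}
\e_\q[\xi\,\sigma_\tau(\varphi);\tau<\infty]=\e[\xi\,\varphi(X_\tau);\tau<\infty].
\end{equation}
Hence $\sigma_t(\varphi)-\int_0^t\sigma_s(L\varphi)\,\dd s$ is a $\q$-martingale. Let $K$ represent it, by Proposition \ref{p:Q}. For $\varphi\ge0$, \eqref{e:bayes} turns \eqref{e:comp} into
\[
\e_\q\int F(t,z)\sigma_t(\varphi)\,m(\dd t,\dd z)=\e_\q\int_0^\infty\sum_zF(t,z)\Lambda_z(\sigma_{t-})(\varphi)\,\dd t .
\]
As in the previous proof, $\{\sigma_{t-}(\varphi)+K(t,z)\}r_z^0(t)=\Lambda_z(\sigma_{t-})(\varphi)$ almost everywhere. This is \eqref{e:Z}.

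\textbf{Uniqueness.} Let $\sigma'$ be a solution. We first show that, for $s<t$, bounded $\cY_s$-measurable $\xi\ge0$ and Borel $\varphi\ge0$,
\begin{equation}\label{e:super}
\e_\q[\xi\,\sigma'_t(\varphi)]\le\e_\q[\xi\,\sigma'_s(P_{t-s}\varphi)].
\end{equation}
The mass $\sigma'(1)$ is a local martingale. Let $\tau$ be a stopping time that reduces it to an $H^1$ martingale. By domination, all the local martingales in \eqref{e:Z} become martingales when stopped at $\tau$. The same holds for
\[
\sigma'_v(\psi_v)-\int_0^v\sigma'_{v'}\bigl((\partial_{v'}+L)\psi_{v'}\bigr)\,\dd v',\qquad v\le t,
\]
if $\psi$ is smooth with compact support in $[0,t]\times\R^d$. To see this, integrate by parts for products of a function of time and a function of space, and then approximate.

Let $\varphi\ge0$ be smooth with compact support in a ball, and let $P'$ be the semigroup killed on leaving that ball. Let $\chi$ be smooth and convex on $[0,\infty)$, zero near the origin, with $\chi(x)\le x$. Then $\psi_v=\chi(P'_{t-v}\varphi)$ is smooth with compact support, and $(\partial_v+L)\psi\ge0$. Let $\chi$ increase to the identity, and then let the ball increase to $\R^d$. We obtain
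\[
\e_\q\bigl[\xi\ind_{\{\tau>s\}}\sigma'_{t\wedge\tau}(P_{t-t\wedge\tau}\varphi)\bigr]\ge\e_\q\bigl[\xi\ind_{\{\tau>s\}}\sigma'_s(P_{t-s}\varphi)\bigr].
\]
As functions of $\varphi$, the two sides are finite measures. They have the same mass, because $P_v1=1$ and the stopped mass is a martingale. So they are equal. Discarding the event $\{\tau\le t\}$ on the left and letting $\tau\uparrow\infty$ gives \eqref{e:super}.

Now let $C=\{Y_{q_0}=y_0,\dots,Y_{q_n}=y_n\}$, where $0=q_0<\dots<q_n=q$. Use alternately the support condition and \eqref{e:super}, going backwards in time. This gives
\[
\e_\q[\ind_C\,\sigma_q'(\varphi)]\le\e\Bigl[\varphi(X_q)\prod_{k=0}^n\ind_{D_{y_k}}(X_{q_k})\Bigr]=\e_\q[\ind_C\,\sigma_q(\varphi)].
\]
By a monotone class argument and Proposition \ref{p:Q}, the inequality extends to all $C\in\cY_q$. Hence $\sigma'_q\le\sigma_q$ a.s.\ for every $q$. It follows that $\sigma(1)-\sigma'(1)$ is a nonnegative local martingale starting from zero, so it vanishes. Thus $\sigma'=\sigma$ at rational times, and at all times by right-continuity.
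\end{proof}

\section{The filtering process in the local time scale}\label{s:exc}

For a pure jump signal the filter is a piecewise deterministic process \cite{CF,C20}. We now give the corresponding description for a diffusion. In this section $O=\{+,-\}$, $\Gamma_0=\emptyset$, and $\Gamma$ is compact and nonempty. The signed distance $\rho$, positive in $D_+$, is then smooth on a tubular neighbourhood of $\Gamma$. Under $\q$, the process $Y$ is constant until an exponential time $T_1=d_0$, and afterwards it is the sign of a Brownian motion.

Put $n(s)=(2\pi s)^{-1/2}$. This is the It\^o measure of the Brownian excursions of a given sign that are longer than $s$. Define
\[
\ell_t=\lim_{\varepsilon\to0}\frac{\#\{\text{components of }[0,t]\setminus\cC\text{ longer than }\varepsilon\}}{2n(\varepsilon)},\qquad\tau_l=\inf\{t:\ell_t>l\}.
\]
Under $\q$, $\ell$ is Brownian local time. The local times, signs and lengths of the excursions after $T_1$ form a Poisson measure $\mathsf N(\dd l,y,\dd s)$, with intensity $\dd l\,n(s)\,\dd s/(2s)$ for each sign $y$ \cite[Ch.~XII]{RY}. We write $\tilde{\mathsf N}$ for the compensated measure. Under $\p$, Lemma \ref{l:loc} shows that $\ell$ is the local time of $\rho(X)$ at zero. In particular, that local time is observed.

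We need three operators. For $x\in\Gamma$, the \emph{entrance law} $e_{y,s}(x,\cdot)$ is the measure on $D_y$ defined by
\[
e_{y,s}\varphi(x)=\tfrac12\partial_yS_s\varphi(x),\qquad\varphi\in C_c^\infty(D_y).
\]
A visit of length $s$ to $D_y$ acts on measures $\gamma$ on $\Gamma$ by
\[
\cK_{y,s}\gamma=\frac{2s}{n(s)}\,\Lambda(\gamma e_{y,s}).
\]
For $\varphi\in C^\infty(\Gamma)$, let $\hat\varphi(x)=\e_x[\varphi(X_T);T<\infty]$. The \emph{Dirichlet-to-Neumann operator} is
\[
\cN\varphi=\tfrac12(\partial_+\hat\varphi+\partial_-\hat\varphi).
\]
The functions $S_s\varphi$ and $\hat\varphi$ are bounded solutions of Dirichlet problems with smooth data. They are therefore smooth up to $\Gamma$ from each side.

\begin{theorem}\label{t:exc}
Under the assumptions of this section, the following hold.
\begin{enumerate}
\item The laws $\p$ and $\q$ are equivalent on every $\cY_t$.
\item Almost surely, for all $t>T_1$ outside $\cC$,
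\begin{equation}\label{e:entr}
\sigma_t=\frac{\sigma_{g_t-}\,e_{Y_t,A_t}}{n(A_t)} .
\end{equation}
\item The measures $\gamma_l=\sigma_{\tau_l}$ are carried by $\Gamma$. For every $\varphi\in C^\infty(\Gamma)$, $\q$-a.s.,
\begin{multline}\label{e:bdry}
\gamma_l(\varphi)=\gamma_0(\varphi)+\int_0^l\gamma_k(\cN\varphi)\,\dd k\\
+\sum_{y=\pm}\int_0^l\!\!\int_0^\infty(\cK_{y,s}\gamma_{k-}-\gamma_{k-})(\varphi)\,\tilde{\mathsf N}(\dd k,y,\dd s).
\end{multline}
In \eqref{e:entr}, $\sigma_{g_t-}$ is the left limit of $\gamma$ at $\ell_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Equivalence.} We must show that $\q\ll\p$ on bounded intervals. Given $Y_0$, the time $T_1$ has a strictly positive density under $\p$, by Lemma \ref{l:flux} and Hopf's boundary lemma. It remains to show that, for $X$ started on $\Gamma$, the law of $Y$ on $[0,t]$ dominates that of $\sgn B$.

Choose $\delta$ so that $\rho$ is smooth near the compact set $\{|\rho|\le\delta\}$, and apply the proof of Lemma \ref{l:loc} to this set. We find that the law of $Y$ dominates the law of $\sgn B$ restricted to the event $\{\sup_{s\le t}|B_s|<\delta\}$.

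This event has positive conditional probability given the sign process. Indeed, the excursions that meet $[0,t]$ are conditionally independent, and their lengths $s_i$ are summable. The $i$-th one reaches height $\delta$ with a probability that is less than one and, by scaling, at most $Cs_i/\delta^2$. The relevant infinite product is therefore positive. This proves (1).

\textbf{A visit to a cell.} The argument is a last exit decomposition, in the manner of Maisonneuve \cite{M}. Fix $t$, $y$ and $0\le\varphi\in C_c^\infty(D_y)$, and put $\Phi_s=S_{t-s}\varphi(X_s)$. Near $\Gamma$, the function $S_{t-s}\varphi$ is the product of $\rho^+$ or $\rho^-$ and a smooth function. By the It\^o--Tanaka formula,
\[
\Phi_s-\int_0^se_{y,t-v}\varphi(X_v)\,\dd\ell_v
\]
is a local martingale. It is a martingale, since $\Phi$ is bounded and the integral is increasing. Also $\Phi$ vanishes on $\cC$. For predictable $F\ge0$ it follows that
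\begin{equation}\label{e:last}
\e[F_{g_t}\varphi(X_t);T_1<t]=\e\int_0^tF_s\,e_{y,t-s}\varphi(X_s)\,\dd\ell_s .
\end{equation}
Indeed, for $F=\ind_{(\tau,\infty)}$ this is optional stopping at $t\wedge\inf(\cC\cap(\tau,\infty))$, and such processes generate the predictable $\sigma$-algebra on $(0,\infty)$.

Since $\ell$ is continuous and observed, we may take the optional projection on the right of \eqref{e:last} and then pass to $\q$. This gives
\[
\e_\q[F_{g_t}\sigma_t(\varphi);T_1<t]=\e_\q\int_0^tF_s\,\sigma_{s-}(e_{y,t-s}\varphi)\,\dd\ell_s .
\]
On the other hand, the compensation formula for Brownian excursions says that, for predictable $G\ge0$,
\[
\e_\q[G_{g_t};Y_t=y,\ T_1<t]=\e_\q\int_0^tG_s\,n(t-s)\,\dd\ell_s .
\]
Take $G_s=F_s\,\sigma_{s-}(e_{y,t-s}\varphi)/n(t-s)$, with $e_{y,t-s}\varphi$ extended by zero off $\Gamma$. On $\{Y_t=y,\,T_1<t\}$ the variables $F_{g_t}$ generate $\cY_t$ up to null sets. This proves \eqref{e:entr} for fixed $t$. By \eqref{e:flow} and right-continuity it holds simultaneously for all $t>T_1$ outside $\cC$.

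Let $(g,g+s)$ be a visit to $D_y$ after $T_1$. By \eqref{e:Z}, \eqref{e:r0} and \eqref{e:entr},
\begin{equation}\label{e:jumpK}
\sigma_{g+s}=2s\,\Lambda(\sigma_{(g+s)-})=\cK_{y,s}\sigma_{g-}.
\end{equation}

\textbf{The equation on the interface.} By \eqref{e:bayes}, $\gamma_l$ is carried by $\Gamma$. By the It\^o--Tanaka formula,
\[
\hat\varphi(X_{t\wedge\tau_l})-\int_0^{t\wedge\tau_l}\cN\varphi(X_s)\,\dd\ell_s
\]
is a bounded $\p$-martingale. We identify its limit.

From any point of $\Gamma$, the local time gained in one unit of time exceeds $1$ with probability bounded below, because the drift in Lemma \ref{l:loc} is uniformly bounded on $\{|\rho|\le\delta\}$. So $\ell_\infty=\infty$ a.s.\ when $\cC$ is unbounded. Therefore
\[
\e[\,|\hat\varphi(X_t)|;t<\tau_l]\le\|\varphi\|_\infty\,\p\bigl(t<\tau_l,\ \cC\cap[t,\infty)\neq\emptyset\bigr)\longrightarrow0 .
\]
The limit of the martingale is thus
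\[
\varphi(X_{\tau_l})\ind_{\{\tau_l<\infty\}}-\int_0^l\cN\varphi(X_{\tau_k})\ind_{\{\tau_k<\infty\}}\,\dd k .
\]
Under $\q$ every $\tau_l$ is finite. Optional stopping and \eqref{e:bayes} now show that $\gamma_l(\varphi)-\int_0^l\gamma_k(\cN\varphi)\,\dd k$ is a $\q$-martingale in the filtration $(\cY_{\tau_l})$.

Up to null sets, this filtration is generated by $(Y_0,T_1)$ and the independent Poisson measure $\mathsf N$. Its martingales are compensated sums of their jumps, which occur only at atoms of $\mathsf N$. If $(k,y,s)$ is an atom and the visit starts at $g$, then $\tau_{k'}$ increases strictly to $g$ as $k'\uparrow k$. Hence $\gamma_{k-}=\sigma_{g-}$, and \eqref{e:jumpK} gives $\gamma_k=\cK_{y,s}\gamma_{k-}$. This proves (3).
\end{proof}

\begin{rem}
By (1), any two models of this section that start in $D_+$ give equivalent laws of observation on bounded intervals. Their coefficients, interfaces and dimensions may all differ. No test based on a bounded stretch of the observation separates them without error.
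\end{rem}

\begin{example}
Let $d=1$, $a=1$, $\Gamma=\{0\}$, and let $b$ be constant. Then $\cN1=-|b|$, and $\cK_{\pm,s}$ is multiplication by $e^{-b^2s/2}$. In \eqref{e:bdry} the drift cancels the compensator, so $\gamma_l=\gamma_0\,e^{-b^2(\tau_l-\tau_0)/2}$. This agrees with Girsanov's formula.
\end{example}

\section{Optimal control problem with noise-free partial observation}\label{s:control}

\subsection{Formulation of the control problem}
We return to the general partitions of Assumption \ref{a:h}. Let $U$ be a compact metric space and let $\beta>0$.

\begin{assumption}\label{a:c}
The functions $c\colon\R^d\times U\to\R^d$ and $f\colon\R^d\times U\to\R$ are bounded and continuous, and $c(\cdot,\alpha)$ is smooth for each $\alpha\in U$.
\end{assumption}

An \emph{admissible control} is a $U$-valued $(\cY_t)$-predictable process $u$. On each $\cF_t$, let $\p^u$ have as density with respect to $\p$ the stochastic exponential of $\int c(X_s,u_s)\cdot\dd W_s$. The generator under the action $\alpha$ is $L^\alpha=L+(a^{1/2}c(\cdot,\alpha))\cdot\nabla$. The value function is
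\[
V(\mu)=\inf_uJ(\mu,u),\qquad J(\mu,u)=\int_0^\infty e^{-\beta t}\,\e^uf(X_t,u_t)\,\dd t .
\]
A control is \emph{simple} if, for some rational $\delta>0$, it has the form
\[
u_t=\alpha_k(Y_0,Y_\delta,\dots,Y_{k\delta}),\qquad k\delta<t\le(k+1)\delta .
\]

\subsection{The separated optimal control problem}
Neither $\q$ nor the map $\Lambda$ depends on the drift. The separated problem can therefore be posed on one probability space, with a linear state equation.

\begin{theorem}\label{t:sep}
Let Assumptions \ref{a:X}, \ref{a:h} and \ref{a:c} hold. For every simple control $u$, equation \eqref{e:Z} with $L^{u_s}$ in place of $L$ has a unique solution $\sigma^u$. Its normalization is the filter under $\p^u$. Moreover
\[
V(\mu)=\inf_{u\ \mathrm{simple}}\ \e_\q\int_0^\infty e^{-\beta t}\,\sigma_t^u\bigl(f(\cdot,u_t)\bigr)\,\dd t .
\]
\end{theorem}

\begin{proof}
Since $\p^u$ and $\p$ are equivalent on each $\cF_t$, Proposition \ref{p:dom} holds for $\p^u$. On each grid interval, conditionally on the past at its left end, $X$ is a diffusion with a generator $L^\alpha$. This diffusion satisfies Assumption \ref{a:X}, with the same matrix $a$. The proof of Lemma \ref{l:comp}, with $d_q$ truncated at the next grid point, therefore gives \eqref{e:comp} under $\p^u$.

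The existence proof of Theorem \ref{t:Z} now applies. In the uniqueness proof, use \eqref{e:super} within each grid interval, and include the grid points among the times $q_k$. The event $C$ then fixes all the actions, and the argument is unchanged. By \eqref{e:bayes}, the expectation in the statement equals $J(\mu,u)$.

It remains to see that simple controls suffice. For $\delta=1/n!$, the $\sigma$-algebras generated by simple controls increase to the predictable $\sigma$-algebra on $(0,\infty)$. So every admissible $u$ is a limit of simple controls $u^n$ in $\dd t\otimes\p$-measure on bounded intervals. The Girsanov densities then converge in probability, and hence in $L^1$, as they have mean one. Since $f$ is bounded and continuous, $J(\mu,u^n)\to J(\mu,u)$.
\end{proof}

\subsection{Irregular sensors}\label{s:gen}
In \cite{C20} the map $h$ is only measurable. We show that Theorem \ref{t:rep} does not extend to that generality, and in fact fails for most measurable sensors.

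Let $X$ now be any right-continuous process with values in a Polish space $I$, and put
\[
\lambda=\int_0^\infty e^{-t}\,\p(X_t\in\cdot)\,\dd t .
\]
The Borel subsets of $I$, modulo $\lambda$-null sets, form a complete metric space $\mathfrak B$ with distance $\lambda(D\triangle D')$. The next result is in the spirit of Krieger's generator theorem \cite{K}, but the reconstruction takes place with no delay. Its proof uses the idea of dithering \cite{R}.

\begin{theorem}\label{t:gen}
Suppose that $\p(X_s=X_t)=0$ for Lebesgue-almost all $(s,t)$. Then, for all $D$ in a dense $G_\delta$ subset of $\mathfrak B$, the processes $\ind_D(X)$ and $X$ generate the same completed right-continuous filtration.
\end{theorem}

\begin{proof}
For Borel $p\colon I\to[0,1]$, set $O^p_s=\int_0^sp(X_v)\,\dd v$. This process is adapted to the completed filtration of $p(X)$, by Fubini's theorem and orthogonal projection in $L^2$.

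Consider the countably many variables $\xi=\int_0^q\varphi(X_v)\,\dd v$, where $\varphi$ ranges over a countable separating family of bounded continuous functions. Define
\[
\Delta_\xi(p)=\inf\e\bigl|\xi-G(O^p_{s_1},\dots,O^p_{s_k})\bigr|,
\]
the infimum being over $k$, times $s_i\le q$ and bounded continuous $G$. If $\Delta_\xi(\ind_D)=0$ for all $\xi$, then the two filtrations agree, because $\varphi(X_t)$ is the right derivative of its integral. The map $D\mapsto\Delta_\xi(\ind_D)$ is upper semicontinuous on $\mathfrak B$. By Baire's theorem it suffices to find, given $\xi$, $D$ and $0<\varepsilon<1/2$, a set $D'$ with
\begin{equation}\label{e:dense}
\lambda(D\triangle D')+\Delta_\xi(\ind_{D'})<2\varepsilon .
\end{equation}

Let $j\colon I\to[0,1]$ be a Borel injection, and put $p=(1-\varepsilon)\ind_D+\varepsilon j$. This function is injective, so it has a Borel inverse on its range. Differentiating $O^p$ therefore recovers $X_v$ for almost every $v$. Hence $\Delta_\xi(p)=0$, and we can choose $G$ and $s_1,\dots,s_k$ for which the error is less than $\varepsilon$.

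Take increasing finite partitions of $I$ that refine $\{D,D^c\}$ and generate the Borel sets. Let $p_n$ be the conditional $\lambda$-expectations of $p$. Then $p_n\to p$ in $L^1(\lambda)$, so $O^{p_n}_s\to O^p_s$ in $L^1$.

Form a random set $D_n$, independent of $X$, by including the atoms of the $n$-th partition independently, each with probability equal to the value of $p_n$ on it. Averaging over both $X$ and $D_n$,
\[
\e\bigl|O_s^{\ind_{D_n}}-O_s^{p_n}\bigr|^2\le\int_0^s\!\!\int_0^s\p(X_v,X_{v'}\text{ lie in the same atom})\,\dd v\,\dd v'\longrightarrow0 ,
\]
by the hypothesis. So for large $n$ the error of $G$ with the sensor $\ind_{D_n}$ is on average less than $\varepsilon$. Also
\[
\e\,\lambda(D_n\triangle D)=\lambda(|p_n-\ind_D|)\le\varepsilon .
\]
Some realization of $D_n$ therefore satisfies \eqref{e:dense}.
\end{proof}

The hypothesis excludes the pure jump processes of \cite{C20}, and it holds under Assumption \ref{a:X}. For such a diffusion and a generic $D$, the Brownian motion $W$ is adapted to the observed filtration, so the conclusion of Theorem \ref{t:rep} fails. Moreover, every control that is predictable for $X$ agrees, up to a null set, with one that is predictable for $\ind_D(X)$. Under Assumption \ref{a:c}, a generic one-bit sensor therefore achieves the value of the fully observed problem.

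\begin{rem}
We have not determined the weakest regularity of the interfaces under which Theorem \ref{t:rep} holds. Nor do we claim that the infimum defining $V(\mu)$ is attained. Both questions are left open.
\end{rem}

\appendix

\section{The flux through an interface}

Lemma \ref{l:flux} is classical for a bounded smooth domain $G$. We reduce our setting to that case. Let $p_G(t,x',x)$ be the Dirichlet heat kernel of $L$ in $G$, extended by zero for $t\le0$. We use the following facts \cite[Ch.~IV]{LSU}. The kernel is smooth in $(t,x)\in\R\times\overline G$ away from $(0,x')$, and it vanishes for $x\in\partial G$. For bounded $t$, its derivatives in $(t,x)$ are bounded uniformly in $x'$ as long as $(t,x)$ stays at a positive distance from $(0,x')$.

\begin{proof}[Proof of Lemma \ref{l:flux}]
By It\^o's formula, $\nu S_t(\dd x)\,\dd t$ is a distributional solution of the forward equation in $(0,\infty)\times D_y$. It therefore has a smooth density $p(t,x)$ there.

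Fix $x_0\in\partial D_y\setminus\Gamma_0$. Choose small concentric balls $B_1\Subset B_2\Subset B_3$ around $x_0$, and a bounded smooth domain $G$ with $D_y\cap B_3\subset G\subset D_y$. Let $\theta_1$ be the first entrance time of $X$ into $\overline B_2$. Let $\theta_{k+1}$ be the first entrance time into $\overline B_2$ after the exit from $G$ that follows $\theta_k$. By the strong Markov property,
\[
p(t,x)=\sum_{k\ge1}\e_\nu\bigl[p_G(t-\theta_k,X_{\theta_k},x);\ \theta_k<t\wedge T\bigr],\qquad x\in D_y\cap B_1 .
\]

Either $\theta_k=0$ or $X_{\theta_k}\in\partial B_2$. So the kernels have uniformly bounded derivatives for $x\in D_y\cap B_1$ and $t$ in a compact subset of $(0,\infty)$. The number of indices with $\theta_k<t\wedge T$ has finite mean, since between two of them $X$ travels from $\overline B_2$ to the complement of $B_3$. The series can thus be differentiated term by term. Hence $p$ is smooth up to the boundary near $x_0$, and it vanishes there.

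Let $\psi\in C_c^\infty((0,\infty)\times(\R^d\setminus\Gamma_0))$. It\^o's formula and then Green's formula give
\begin{align*}
\e_\nu[\psi(T,X_T);T<\infty]&=\int_0^\infty\!\!\int_{D_y}p\,(\partial_t+L)\psi\;\dd\mathrm{vol}\,\dd t\\
&=\int_0^\infty\!\!\int_{\partial D_y\setminus\Gamma_0}\tfrac12\,\psi\,\partial_yp\;\dd\mathrm{area}\,\dd t .
\end{align*}
Since $X_T\notin\Gamma_0$ a.s.\ on $\{T<\infty\}$, this identifies the law of $(T,X_T)$.
\end{proof}

\end{document}
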